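\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\co}{\overline{\rho}}
\newcommand{\Mpi}{\textnormal{M-}\pi}
\newcommand{\pone}{\pi\textnormal{-}1}
\newcommand{\Mpk}{\textnormal{M-}\pi\textnormal{-}k}
\newcommand{\Gone}{\textnormal{Gittins-}1}
\newcommand{\MGk}{\textnormal{M-Gittins-}k}
\newcommand{\MSk}{\textnormal{M-SERPT-}k}

\title{A Short Proof That Monotonic Gittins Is Optimal\\
in the Heavy-Traffic M/G/$k$ with Finite-Variance Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of minimizing mean response time in the preemptive
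M/G/$k$ when the scheduler knows the job size distribution but not the sizes
of individual jobs. Scully, Grosof, and Harchol-Balter proved that the
\emph{monotonic Gittins} (M-Gittins) policy is optimal in heavy traffic for
three classes of finite-variance distributions. Their proof determines the
growth rate of mean response time one class at a time.

We give a short, elementary proof that uses neither growth rates nor
distribution classes. Its new ingredients are one potential function and one
application of the Cauchy--Schwarz inequality. Under the original regularity
assumptions (the hazard rate and expected remaining size are continuous and
piecewise monotonic), it covers \emph{every} finite-variance job size
distribution, which answers a question left open in the original paper.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A scheduler that wants low mean response time should favor short jobs, but it
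often cannot tell which jobs are short. In the M/G/1, the best use of a known
size distribution is the \emph{Gittins} policy \cite{aar09,ggw11,sh21}. For
the M/G/$k$, Scully, Grosof, and Harchol-Balter \cite{sgh21} proposed
\emph{monotonic Gittins} (M-Gittins), a variant in which a job's priority
never improves. They showed that for three classes of job size distributions,
its mean response time is asymptotic, as load approaches capacity, to that of
Gittins on one server that is $k$ times as fast. This makes M-Gittins optimal
in heavy traffic.

Their proof begins with a short tagged job argument, which bounds M/G/$k$
response time by an M/G/1 waiting time plus two error terms. Most of the work
goes into showing that the error terms are negligible. This takes
\begin{itemize}
\item bounds on the shape of the Gittins priority function for each
  distribution class;
\item a form of integration by parts for discontinuous integrands;
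\item a heavy-traffic analysis of an auxiliary policy, M-SERPT, by means of
  regular variation and extreme value theory; and
\item a transfer of that analysis from M-SERPT to M-Gittins.
\end{itemize}
Yet the theorem says only that a ratio tends to~$1$. This raises a question:
\begin{quote}
\emph{Can one prove that M-Gittins is optimal in heavy traffic without finding
out how fast its mean response time grows?}
\end{quote}

We show that one can. We keep the tagged job argument and replace all four
steps above with two observations. The first is that a potential function
bounds the mean amount of high-priority work in the M/G/$k$, with an error that
does not depend on the shape of the priority function. The second is that the
remaining error is at most of the order of the \emph{square root} of the mean
waiting time. It is then enough to know that mean response time tends to
infinity.

Our contributions, all for finite-variance job sizes satisfying the regularity
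assumptions of Section~\ref{sec:prelim}, are as follows.
\begin{itemize}
\item We give a short proof that M-Gittins is optimal in the heavy-traffic
  M/G/$k$ (Theorem~\ref{thm:main}). This contains the main theorem of
  \cite{sgh21}.
\item We extend the heavy-traffic $2$-approximation guarantee for M-SERPT to
  the same distributions, using a known single-server comparison
  (Theorem~\ref{thm:serpt}).
\item We bound, at every load, the M/G/$k$ mean response time of the monotonic
  version of any age-based policy with a continuous, piecewise-monotonic
  priority function (Theorem~\ref{thm:bound}).
\end{itemize}
The statements and a discussion of earlier work are in
Section~\ref{sec:main}. Section~\ref{sec:overview} derives the theorems from
three lemmas, whose proofs occupy Sections~\ref{sec:response}
and~\ref{sec:work}.

\section{Preliminaries}
\label{sec:prelim}

Our model is that of \cite{sgh21}. Jobs arrive in a Poisson process of
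rate~$\lambda$ and have i.i.d.\ sizes distributed as $X>0$. There are $k$
servers, each of speed $1/k$, and preemption is free. The load is
$\rho=\lambda\E[X]<1$. \emph{Heavy traffic} means $\rho\to1$ with $X$ and $k$
fixed. A job's \emph{age} is the amount of service it has received, and its
\emph{response time} is the time it spends in the system.

As in \cite{sgh21}, we assume throughout that the hazard rate of $X$ exists,
and that both it and the expected remaining size $\E[X-a\mid X>a]$ are
continuous and piecewise monotonic. In particular, $X$ has no atoms. We write
$u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$.

\subsection{SOAP Policies and Rank Functions}
\label{sub:soap}

A \emph{SOAP policy}~$\pi$ \cite{soap} is given by a \emph{rank function}
$r^\pi$, defined on the ages $a$ with $\P(X>a)>0$. We take rank functions to
be continuous, piecewise monotonic, and independent of~$\lambda$. The
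$k$-server policy $\pi$-$k$ serves the $k$ jobs of least rank, or all jobs if
there are fewer than~$k$, with first-come, first-served tiebreaking. We write
$T^{\pi\textnormal{-}k}$ for its steady-state response time and
$T_x^{\pi\textnormal{-}k}$ for that of a job of size~$x$.

We spell out the usual convention for ties \cite[Appendix~B]{soap}. Call a job
\emph{rising} if any sufficiently small amount of further service would
increase its rank. A rising job loses a tie the moment it is served. So among
jobs of equal rank, the nonrising ones come first, in order of arrival, and the
rising ones share whatever capacity is left. A job \emph{outranks} another if
it comes strictly earlier in the resulting order. No job is served faster than
rate $1/k$, and the following holds at all times:
\begin{itemize}
\item[(P)] If each of $n$ given jobs outranks every job outside that set, then
  the $n$ jobs are served at total rate~$1$ if $n\ge k$, and each is served at
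  rate $1/k$ if $n<k$.
\end{itemize}

\begin{definition}
The \emph{Gittins} policy and the \emph{shortest expected remaining processing
time} (SERPT) policy have rank functions
\[
  r^{\textnormal{Gittins}}(a)
    =\inf_{c>a}\frac{\E[(X\wedge c)-a\mid X>a]}{\P(X\le c\mid X>a)},
  \qquad
  r^{\textnormal{SERPT}}(a)=\E[X-a\mid X>a].
\]
The \emph{monotonic version} $\Mpi$ of a SOAP policy $\pi$ has rank function
\[
  r^{\Mpi}(a)=\max_{0\le c\le a}r^\pi(c).
\]
This defines M-Gittins \cite{sgh21} and M-SERPT \cite{shs20}.
\end{definition}

Under our assumptions on $X$, these rank functions are continuous and piecewise
monotonic. For Gittins, see \cite[Theorem~1]{aar11}.

\subsection{Facts About the M/G/1}
\label{sub:facts}

For $a\in[0,\infty]$, let
\[
  \co(a)=1-\lambda\E[X\wedge a],
  \qquad
  \tau(a)=\frac{\lambda}{2}\,\E[(X\wedge a)^2].
\]
The function $\co$ is positive and nonincreasing, and $\tau$ is nondecreasing.
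Besides Little's law and the fact that Poisson arrivals see time averages, we
use the following. The first two are textbook facts \cite{hb13} about a
work-conserving M/G/1 with job sizes $X\wedge a$.
\begin{itemize}
\item[(F1)] Its steady-state mean work is $\tau(a)/\co(a)$. This is the
  Pollaczek--Khinchine formula.
\item[(F2)] Started with work $w$, it first empties after mean time
  $w/\co(a)$.
\item[(F3)] In the M/G/1 with job sizes $X$, Gittins minimizes mean response
  time among policies that do not know job sizes \cite[Theorem~V.1]{sh21}.
\end{itemize}
One server of speed~$1$ can imitate $k$ servers of speed $1/k$ by time sharing.
So by (F3), $\E[T^{\Gone}]$ is also a lower bound for every $k$-server policy
that does not know job sizes. This lower bound is our only use of (F3).

\section{Main Results}
\label{sec:main}

The regularity assumptions of Section~\ref{sec:prelim} are in force in all
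statements.

\begin{theorem}
\label{thm:main}
If $\E[X^2]<\infty$, then for every fixed $k\ge1$,
\[
  \lim_{\rho\to1}\frac{\E[T^{\MGk}]}{\E[T^{\Gone}]}=1.
\]
Thus M-Gittins-$k$ minimizes mean response time in heavy traffic among policies
that do not know job sizes.
\end{theorem}

The main theorem of \cite[Theorem~3.1]{sgh21} has the same conclusion under the
hypothesis
\begin{equation}
\label{eq:classes}
  X\in\mathsf{OR}(-\infty,-2)
  \cup\bigl(\mathsf{MDA}(\Lambda)\cap\mathsf{QDHR}\bigr)
  \cup\mathsf{Bounded}.
\end{equation}
Every such $X$ has finite variance. Tails in the $O$-regularly varying class
$\mathsf{OR}(-\infty,-2)$ are by definition $O(x^{-\alpha})$ for some
$\alpha>2$. Bounded distributions have all moments, as do those in the Gumbel
domain of attraction $\mathsf{MDA}(\Lambda)$ \cite[Section~3.3]{ekm97}. So
Theorem~\ref{thm:main} contains that theorem, and it shows that the
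quasi-decreasing hazard rate condition $\mathsf{QDHR}$ can be dropped.

The guarantee for M-SERPT in \cite[Theorem~3.2]{sgh21} extends in the same way.

\begin{theorem}
\label{thm:serpt}
If $\E[X^2]<\infty$, then for every fixed $k\ge1$,
\[
  \limsup_{\rho\to1}\frac{\E[T^{\MSk}]}{\E[T^{\Gone}]}\le2.
\]
\end{theorem}

Behind both theorems is an estimate that has nothing to do with the Gittins
rank function. For $b>0$, let
\[
  \delta(b)=\frac{\E[(X-b)_+^2]}{\E[(X\wedge b)^2]}.
\]
This does not depend on the load, and if $\E[X^2]<\infty$, then
$\delta(b)\to0$ as $b\to\infty$.

\begin{theorem}
\label{thm:bound}
If $\E[X^2]<\infty$, then for every SOAP policy $\pi$ as in
Section~\ref{sub:soap} and all $k\ge1$, $\rho<1$, and $b>0$,
\[
  \E[T^{\Mpk}]
  \le\bigl(1+k\delta(b)\bigr)\E[T^{\pone}]
   +k\Bigl(b+\sqrt{\E[X^2]}\Bigr)\Bigl(1+\sqrt{2\lambda\E[T^{\pone}]}\Bigr).
\]
\end{theorem}

\subsection{Relationship to Prior Work}
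\label{sub:prior}

The only earlier proof of the optimality of M-Gittins that we know of is the
original one \cite{sgh21}. Its authors ask in their conclusion whether
\eqref{eq:classes} can be relaxed, and they point out an obstacle: one of their
error terms, the \emph{inflated residence time}, can be infinite. That term
does not arise in our proof. They also determine the growth rate of
$\E[T^{\Gone}]$, a separate result that we neither use nor reprove.

Later work proves heavy-traffic optimality of a different policy, ordinary
Gittins-$k$, when $\E[X^2(\log X)_+]<\infty$ \cite{sgh20,thesis,hs24}. It
allows more general job models than ours and gives an additive error of order
$\log\frac{1}{1-\rho}$. The proofs combine the WINE identity, which comes from
an optimal stopping problem, with a work decomposition law and a heavy-traffic
lower bound showing that the optimum outgrows the logarithm. They use the fact
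that jobs are served in order of current Gittins rank, which is not true of
M-Gittins. Our proof needs neither WINE nor a growth rate, and its moment
condition has no logarithm.

Several parts of our argument are borrowed. We include their proofs so that the
whole argument can be read in one place.
\begin{itemize}
\item The upper bound in Lemma~\ref{lem:tagged} is the multiserver tagged job
  argument of Grosof, Scully, and Harchol-Balter \cite{gsh18}, as adapted to
  monotonic policies in \cite[Section~5]{sgh21}.
\item The lower bound on $\E[T^{\pone}]$ in \eqref{eq:lower} is due to Scully,
  Harchol-Balter, and Scheller-Wolf \cite[Proposition~4.7]{shs20}. We prove it
  directly, by the reasoning behind the Pessimism Principle of \cite{soap}.
\item Lemma~\ref{lem:diverge} is a weak form of a lower bound of Wierman,
  Harchol-Balter, and Osogami \cite[Theorem~5.8]{who05}.
\end{itemize}

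What we add is the potential function in Lemma~\ref{lem:work} and the square
root estimate \eqref{eq:key}--\eqref{eq:cs}. Both have relatives. Computing the
drift of squared work is classical, and it underlies the work decomposition law
of \cite{sgh20}, where the cost of idle servers is likewise controlled through
the jobs in service. The split according to whether $k$ relevant jobs are
present goes back to \cite{lr07,gsh18}. The closest predecessor of
\eqref{eq:cs} is \cite[Lemma~5.7]{shs20}, which bounds M-SERPT's mean residence
time by its mean waiting time plus a logarithmic term. That suffices for a
constant-factor guarantee, but not for a ratio of~$1$.

\section{Technical Overview}
\label{sec:overview}

From now on, $\E[X^2]<\infty$ and $\pi$ is a fixed SOAP policy. We will compare
both $\E[T^{\pone}]$ and $\E[T^{\Mpk}]$ to a single quantity $Q^\pi$, which we
never have to evaluate.

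\subsection{Age Cutoffs and Relevant Work}

The worst rank reached by a job of size $x$ is the same under $\pi$ and
$\Mpi$. Following \cite{shs20,sgh21}, we record the ages at which other jobs
first reach that rank and first exceed it.

\begin{definition}
\label{def:cutoffs}
Given a size $x>0$ with $\P(X>x)>0$, let $R=r^{\Mpi}(x)$. The \emph{age
cutoffs} of $x$ are
\[
  y_x=\min\{a: r^\pi(a)\ge R\},
  \qquad
  z_x=\inf\{a: r^\pi(a)>R\},
\]
where $\inf\emptyset=\infty$.
\end{definition}

By continuity of $r^\pi$, we have $y_x\le x\le z_x$ and $r^\pi(y_x)=R$. The
definition also gives the following.
\begin{itemize}
\item[(C1)] Under $\pi$ or $\Mpi$, a job of age less than $y_x$ has rank less
  than~$R$. A job of age less than $z_x$ has rank less than $R$, or has rank $R$
  and is not rising.
\item[(C2)] Under $\Mpi$, a job of age at least $y_x$ has rank at least~$R$. A
  job of age at least $z_x$ has rank greater than $R$, or has rank $R$ and is
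  rising.
\item[(C3)] Consequently, under $\Mpi$, jobs of age less than $z_x$ outrank all
  other jobs.
\end{itemize}

\begin{definition}
For $z\in(0,\infty]$, the \emph{relevant work} below age $z$ is
\[
  W_z=\sum_j\bigl((x_j\wedge z)-a_j\bigr)_+,
\]
where the sum is over the jobs in the system, and job $j$ has size $x_j$ and
age~$a_j$. A superscript indicates the steady-state value under a given policy.
\end{definition}

\subsection{Three Intermediate Results}

First, response time is controlled by relevant work (Lemma~\ref{lem:tagged}).
For all but countably many sizes~$x$,
\begin{equation}
\label{eq:tagged}
  \E[T_x^{\pone}]\ge\frac{\E[W_{z_x}^{\pone}]}{\co(y_x)},
  \qquad
  \E[T_x^{\Mpk}]\le\frac{\E[W_{z_x}^{\Mpk}]+kx}{\co(y_x)}.
\end{equation}
Second, relevant work is controlled by the Pollaczek--Khinchine formula
(Lemma~\ref{lem:work}, which applies by (C3)). For all $b>0$,
\begin{equation}
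\label{eq:work}
  \E[W_{z_x}^{\pone}]\ge\frac{\tau(z_x)}{\co(z_x)},
  \qquad
  \E[W_{z_x}^{\Mpk}]
   \le\bigl(1+k\delta(b)\bigr)\frac{\tau(z_x)}{\co(z_x)}+(k-1)b.
\end{equation}
Third, $\E[T^{\pone}]\to\infty$ as $\rho\to1$ (Lemma~\ref{lem:diverge}).

The counterpart of \eqref{eq:work} in \cite{sgh21} has additive error
$(k-1)z_x$, which is why that paper must bound the age cutoffs. Here $b$ is a
constant of our choosing, and we need no estimate on the cutoffs beyond
$y_x\le x\le z_x$.

\subsection{From Intermediate Results to Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let
\[
  q(x)=\frac{\tau(z_x)}{\co(y_x)\,\co(z_x)},
  \qquad
  Q^\pi=\E[q(X)]\le\frac{\tau(\infty)}{(1-\rho)^2}<\infty.
\]
Substitute \eqref{eq:work} into \eqref{eq:tagged} and average over sizes. Since
$X$ has no atoms, we obtain
\begin{align}
  \E[T^{\pone}]&\ge Q^\pi, \label{eq:lower}\\
  \E[T^{\Mpk}]&\le\bigl(1+k\delta(b)\bigr)Q^\pi
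     +k\,\E\biggl[\frac{X+b}{\co(y_X)}\biggr]. \label{eq:upper}
\end{align}
The last term has one factor of $\co$ in its denominator, whereas $q$ has two.
To exploit this, note that
$(1-\co(a))^2=\lambda^2\E[X\wedge a]^2\le2\lambda\tau(a)$. Since $y_x\le z_x$,
\begin{equation}
\label{eq:key}
  \frac{1}{\co(y_x)}
  =1+\frac{1-\co(y_x)}{\co(y_x)}
  \le1+\sqrt{\frac{2\lambda\tau(y_x)}{\co(y_x)^2}}
  \le1+\sqrt{2\lambda q(x)}.
\end{equation}
By the Cauchy--Schwarz inequality and the triangle inequality in $L^2$,
\begin{equation}
\label{eq:cs}
  \E\biggl[\frac{X+b}{\co(y_X)}\biggr]
  \le\Bigl(b+\sqrt{\E[X^2]}\Bigr)\Bigl(1+\sqrt{2\lambda Q^\pi}\Bigr).
\end{equation}
Therefore
\begin{equation}
\label{eq:final}
  \E[T^{\Mpk}]\le\bigl(1+k\delta(b)\bigr)Q^\pi
  +k\Bigl(b+\sqrt{\E[X^2]}\Bigr)\Bigl(1+\sqrt{2\lambda Q^\pi}\Bigr),
\end{equation}
and \eqref{eq:lower} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
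By (F3) and \eqref{eq:final}, we have $\E[T^{\Gone}]\le\E[T^{\MGk}]<\infty$, so
the ratio is well defined and at least~$1$. Now fix $b$, apply
Theorem~\ref{thm:bound} with $\pi=\textnormal{Gittins}$, and divide by
$\E[T^{\Gone}]$. Because $\lambda<1/\E[X]$ and $\E[T^{\Gone}]\to\infty$,
\[
  \limsup_{\rho\to1}\frac{\E[T^{\MGk}]}{\E[T^{\Gone}]}\le1+k\delta(b).
\]
Let $b\to\infty$.
\end{proof}

Theorem~\ref{thm:serpt} needs one more published result, which \cite{sgh21}
uses for the same purpose. It plays no part in Theorems~\ref{thm:main}
and~\ref{thm:bound}.

\begin{proof}[Proof of Theorem~\ref{thm:serpt}]
By \cite[Proposition~4.7]{shs20}, $Q^{\textnormal{SERPT}}$ is the mean waiting
time of M-SERPT in the M/G/1. By \cite[Lemma~5.6]{shs20}, this is at most
$2/(1+\sqrt{1-\rho})$ times the mean waiting time of Gittins in the M/G/1.
Waiting time is a part of response time, so
$Q^{\textnormal{SERPT}}\le2\E[T^{\Gone}]$. Inserting this into
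\eqref{eq:final} and arguing as above bounds the limit superior by
$2(1+k\delta(b))$ for every~$b$.
\end{proof}

\section{Response Time Bounds}
\label{sec:response}

One tagged job construction gives both the single-server lower bound and the
multiserver upper bound.

\begin{lemma}
\label{lem:tagged}
For all but countably many sizes $x$,
\[
  \E[T_x^{\pone}]\ge\frac{\E[W_{z_x}^{\pone}]}{\co(y_x)},
  \qquad
  \E[T_x^{\Mpk}]\le\frac{\E[W_{z_x}^{\Mpk}]+kx}{\co(y_x)}.
\]
\end{lemma}

\begin{proof}
Write $y=y_x$ and $z=z_x$, and let $R$ be as in Definition~\ref{def:cutoffs}.
We exclude the sizes with $y=x<z$. There are only countably many, because each
is the left endpoint of a maximal nondegenerate interval on which $r^{\Mpi}$ is
constant.

In either system, let a job $J$ of size $x$ arrive at time~$0$ and complete at
time~$T$. Call another job \emph{old} if it arrived before $J$ and \emph{new}
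otherwise. A \emph{blocker} is an old job of age less than $z$ or a new job of
age less than~$y$. Let $W$ be the value of $W_z$ that $J$ finds on arrival, and
let $A(t)$ be the sum of $x_j\wedge y$ over the jobs that arrive in $(0,t)$.
Then $W+A(t)$ is the total service needed for all blockers that arrive before
time $t$ to complete or cease to be blockers. Let
\[
  B(w)=\inf\{t\ge0: w+A(t)\le t\}.
\]
By (F2), $\E[B(w)]=w/\co(y)$. Because arrivals are Poisson, $W$ has the
steady-state distribution and is independent of~$A$. So it suffices to show that
$T\le B(W+kx)$ under $\Mpk$ and that $T\ge B(W)$ under $\pone$.

\emph{Upper bound.} Under $\Mpk$, the blockers and $J$ outrank all other jobs.
Indeed, they outrank jobs of age at least $z$ by (C3). Any remaining job is new
and has rank at least $R$ by (C2). By (C1), it is behind the new blockers by
rank, and behind $J$ and the old blockers by rank or by order of arrival.

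By (P), as long as $J$ is present, either $J$ and the blockers are served at
total rate~$1$, or $J$ is served at rate $1/k$. In both cases,
\[
  (\text{total service rate of blockers})+k\cdot(\text{service rate of }J)\ge1.
\]
For $t<T$, the age of $J$ is less than $x$, so integrating over $[0,t]$ gives
$W+A(t)+kx>t$. Hence $T\le B(W+kx)$.

\emph{Lower bound.} Under $\pone$, it is enough to find a time $t\le T$ at which
no job that arrived before $t$ is still a blocker. The server has then done at
least $W+A(t)$ work in time $t$, so $B(W)\le t$.
\begin{itemize}
\item If $y<x$, let $t$ be the time at which $J$ is served at age~$y$. Its rank
  is then $R$, so by (C1) any blocker would outrank it. There is only one
  server, so no blocker is present.
\item If $y=x=z$, let $t=T$. A blocker remaining at time $T$ would have rank less
  than $R$ by (C1), while the rank of $J$ tends to $R$ as $J$ completes. By
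  continuity, the blocker would outrank $J$ throughout an interval ending at
  $T$, so $J$ could not complete at~$T$. \qedhere
\end{itemize}
\end{proof}

\section{Relevant Work Bounds}
\label{sec:work}

An M/G/$k$ serves relevant work at less than full speed only when it holds
fewer than $k$ relevant jobs. If the relevant work is large at such a time, then
some of those jobs are large, and all of them are in service. Our potential
function therefore has two terms: one decreases when the system runs at full
speed, and the other decreases when a large job is served.

\begin{lemma}
\label{lem:work}
Let $z\in(0,\infty]$, and consider a steady-state M/G/$k$ under a SOAP policy.
\begin{itemize}
\item[\textup{(a)}] We have $\E[W_z]\ge\tau(z)/\co(z)$.
\item[\textup{(b)}] If jobs of age less than $z$ outrank all other jobs, then
  for all $b>0$,
  \[
    \E[W_z]\le\bigl(1+k\delta(b)\bigr)\frac{\tau(z)}{\co(z)}+(k-1)b.
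  \]
\end{itemize}
\end{lemma}

\begin{proof}
Start the system empty, and let $Y=X\wedge z$.

(a) The process $W_z$ is nonnegative, jumps by a copy of $Y$ at each arrival,
and otherwise decreases at rate at most~$1$. So it is never less than the work
in a work-conserving M/G/1 fed by the same jumps. Apply (F1).

(b) Let $s_j=((x_j\wedge z)-a_j)_+$ be the contribution of job $j$ to $W_z$, so
that $s_j>0$ exactly when job $j$ has age less than~$z$. Define
\[
  U=\bigl(W_z-(k-1)b\bigr)_+,
  \qquad
  V=\frac12U^2+\frac k2\sum_j(s_j-b)_+^2.
\]
Between arrivals, neither term of $V$ increases. Moreover, (P) shows that $V$
decreases at rate at least~$U$:
\begin{itemize}
\item If at least $k$ jobs have $s_j>0$, then $W_z$ decreases at rate~$1$, so the
  first term decreases at rate~$U$.
\item If at most $k-1$ jobs have $s_j>0$, then each is served at rate $1/k$, so
  the second term decreases at rate $\sum_j(s_j-b)_+\ge U$.
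\end{itemize}
An arrival that contributes $Y$ to $W_z$ increases $V$ by at most
\[
  UY+\frac12Y^2+\frac k2(Y-b)_+^2,
\]
where $U$ is evaluated just before the arrival and is independent of~$Y$.
We also have $\E[(Y-b)_+^2]\le\delta(b)\E[Y^2]$. Indeed, the left side is zero if
$z\le b$, and $X\wedge b\le Y\le X$ if $z>b$.

Arrivals are Poisson, and $\E[U(s)]\le\rho s$ is finite at every time~$s$.
Adding up the changes in $V$ over $[0,t]$ therefore gives
\[
  0\le\E[V(t)]
  \le-\bigl(1-\lambda\E[Y]\bigr)\int_0^t\E[U(s)]\,ds
     +\bigl(1+k\delta(b)\bigr)\frac{\lambda\E[Y^2]}{2}\,t,
\]
which rearranges to
\begin{equation}
\label{eq:average}
  \frac1t\int_0^t\E[U(s)]\,ds
  \le\bigl(1+k\delta(b)\bigr)\frac{\tau(z)}{\co(z)}.
\end{equation}
The steady-state mean of $U$ obeys the same bound: replace $U$ by $U\wedge M$,
let $t\to\infty$, and then let $M\to\infty$.\footnote{The existence of a steady
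state, which \cite{sgh21} takes for granted, also follows from
\eqref{eq:average}. With $z=\infty$, it holds for every SOAP policy. So for some
$M$, the total work is at most $M$ at least half the time on average. From such
a state, the system is empty $kM$ time units later with probability at least
$e^{-\lambda kM}$. The system is thus empty a positive fraction of the time, so
its regeneration cycles have finite mean length.}
Finally, $W_z\le U+(k-1)b$.
\end{proof}

Part (a) also yields the one fact about heavy traffic that we need.

\begin{lemma}
\label{lem:diverge}
We have $\E[T^{\pone}]\to\infty$ as $\rho\to1$.
\end{lemma}

\begin{proof}
Fix $z\in(0,\infty)$. Each job contributes at most $z$ to $W_z$, so Little's law
and Lemma~\ref{lem:work}(a) give $z\lambda\E[T^{\pone}]\ge\tau(z)/\co(z)$. As
$\rho\to1$, we have $\co(z)\to\E[(X-z)_+]/\E[X]$. Hence
\[
  \limsup_{\rho\to1}\frac{1}{\E[T^{\pone}]}
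  \le\frac{2z\,\E[(X-z)_+]}{\E[X]\,\E[(X\wedge z)^2]}
  \le\frac{2\,\E[X^2\mathbf{1}(X>z)]}{\E[X]\,\E[(X\wedge z)^2]}.
\]
Since $\E[X^2]<\infty$, the right side tends to $0$ as $z\to\infty$.
\end{proof}

\section{Conclusion}

We have given a short proof that M-Gittins is optimal in the heavy-traffic
M/G/$k$. Under the regularity assumptions of \cite{sgh21}, it applies to every
finite-variance job size distribution (Theorem~\ref{thm:main}). The proof shows
that the result owes little to the structure of the Gittins rank function. For
any SOAP policy $\pi$ in our model, $\Mpi$ on $k$ slow servers is
asymptotically no worse than $\pi$ on one fast server
(Theorem~\ref{thm:bound} and Lemma~\ref{lem:diverge}), and Gittins is simply the
best choice of~$\pi$.

Our argument says nothing about infinite-variance job sizes, since both
$\delta(b)$ and the right side of \eqref{eq:cs} are then infinite. It also does
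not show whether M-Gittins-$k$ has an additive error of order
$\log\frac{1}{1-\rho}$ for all the distributions covered here, as Gittins-$k$
does.

\begin{thebibliography}{99}

\bibitem{aar09}
S.~Aalto, U.~Ayesta, and R.~Righter.
On the Gittins index in the M/G/1 queue.
\emph{Queueing Systems} 63:437--458, 2009.

\bibitem{aar11}
S.~Aalto, U.~Ayesta, and R.~Righter.
Properties of the Gittins index with application to optimal scheduling.
\emph{Probability in the Engineering and Informational Sciences}
25(3):269--288, 2011.

\bibitem{ekm97}
P.~Embrechts, C.~Kl\"uppelberg, and T.~Mikosch.
\emph{Modelling Extremal Events for Insurance and Finance}.
Springer, 1997.

\bibitem{ggw11}
J.~C. Gittins, K.~D. Glazebrook, and R.~R. Weber.
\emph{Multi-Armed Bandit Allocation Indices}, 2nd edition.
Wiley, 2011.

\bibitem{gsh18}
I.~Grosof, Z.~Scully, and M.~Harchol-Balter.
SRPT for multiserver systems.
\emph{Performance Evaluation} 127--128:154--175, 2018. arXiv:1805.07686.

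\bibitem{hb13}
M.~Harchol-Balter.
\emph{Performance Modeling and Design of Computer Systems: Queueing Theory in
Action}.
Cambridge University Press, 2013.

\bibitem{hs24}
Y.~Hong and Z.~Scully.
Performance of the Gittins policy in the G/G/1 and G/G/$k$, with and without
setup times.
\emph{Performance Evaluation} 163:102377, 2024. arXiv:2304.13231.

\bibitem{lr07}
S.~Leonardi and D.~Raz.
Approximating total flow time on parallel machines.
\emph{Journal of Computer and System Sciences} 73(6):875--891, 2007.

\bibitem{thesis}
Z.~Scully.
\emph{A New Toolbox for Scheduling Theory}.
PhD thesis, Carnegie Mellon University, 2022.

\bibitem{sgh20}
Z.~Scully, I.~Grosof, and M.~Harchol-Balter.
The Gittins policy is nearly optimal in the M/G/$k$ under extremely general
conditions.
\emph{Proc. ACM Meas. Anal. Comput. Syst.} 4(3), 2020.

\bibitem{sgh21}
Z.~Scully, I.~Grosof, and M.~Harchol-Balter.
Optimal multiserver scheduling with unknown job sizes in heavy traffic.
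\emph{Performance Evaluation} 145:102150, 2021. arXiv:2003.13232 (March 2020).

\bibitem{sh21}
Z.~Scully and M.~Harchol-Balter.
The Gittins policy in the M/G/1 queue.
In \emph{Proceedings of WiOpt}, 2021. Extended version: arXiv:2111.10703.

\bibitem{soap}
Z.~Scully, M.~Harchol-Balter, and A.~Scheller-Wolf.
SOAP: One clean analysis of all age-based scheduling policies.
\emph{Proc. ACM Meas. Anal. Comput. Syst.} 2(1), Article~16, 2018.
arXiv:1712.00790.

\bibitem{shs20}
Z.~Scully, M.~Harchol-Balter, and A.~Scheller-Wolf.
Simple near-optimal scheduling for the M/G/1.
\emph{Proc. ACM Meas. Anal. Comput. Syst.} 4(1), Article~11, 2020.
arXiv:1907.10792.

\bibitem{who05}
A.~Wierman, M.~Harchol-Balter, and T.~Osogami.
Nearly insensitive bounds on SMART scheduling.
In \emph{Proceedings of ACM SIGMETRICS}, 2005.

\end{thebibliography}

\end{document}
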